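# Understanding Infinite-Width Reconstruction with a Single Average

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a trained network can reveal its training data. Loo et al. (2024) showed that at infinite width, for data on the unit sphere, every zero of their reconstruction loss contains the *entire training set*. Their proof invokes the universality of the Neural Tangent Kernel and a theorem on embeddings of signed measures. In this work, we give a short, self-contained proof that needs neither. We average a hypothetical linear relation among neurons along one line and differentiate once, which forces the activation to be affine. The proof covers every depth and every non-polynomial Lipschitz activation, and it does not use the sphere. We also show that the accompanying condition on the dual parameters holds almost surely for every fixed labeling.

## 1 Introduction

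Haim et al. (2022) demonstrated that training images can be extracted from the weights of a classifier. Loo et al. (2024) adapted this attack to wide networks and gave it a guarantee, their Theorem 1: in the infinite-width limit, zero reconstruction loss implies full recovery. Their proof is brief because its difficult step, the nondegeneracy of the Neural Tangent Kernel (NTK), is cited. For general activations, the proofs of that step known to us use Hermite expansions, a characterization of polynomials by finite differences, or smoothing followed by derivatives of high order.

This raises two questions: "*How little is needed to prove the guarantee from scratch?*" and "*Which of its assumptions matter?*" Our **contributions** are as follows.

**We prove the reconstruction theorem with one integral and one derivative.** A single identity, Eq. 7, handles all datapoints at once. No approximation or positivity theorem is cited.

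**We lose no generality.** Training points and reconstructions may lie anywhere in $\mathbb R^d$, and the labels may be any fixed values, such as $\pm1$.

**We show that the same identity reaches beyond Lipschitz activations.** A few more lines recover the NTK positivity theorem of Carvalho et al. (2024).

## 2 Background and Related Works

**Dataset Reconstruction.** Loo et al. (2024) read their loss as a distance between embedded measures and apply the injectivity theorem of Sriperumbudur et al. (2011). These measures have finite support, so positive definiteness of finite kernel matrices is enough. Barzilai et al. (2025) use this reduction for query-based attacks, citing Carvalho et al. (2024) for the NTK. Iurada et al. (2025) and Tansley et al. (2026) obtain approximate recovery for random feature models of finite width.

**Positivity of the NTK.** Jacot et al. (2018) prove positive definiteness on the sphere for non-polynomial Lipschitz activations. This is the result to which Loo et al. appeal. Du et al. (2019a; 2019b) treat ReLU and analytic activations. Carvalho et al. (2024) allow continuous non-polynomial activations and remove the sphere. The positivity statements below are therefore known, and our contribution is their proof. We take the reduction to the last layer and the induction on depth from Jacot et al.

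**Ridge Functions.** Linear independence of neurons is a classical subject (Leshno et al., 1993; Ito, 1996). A standard device is to differentiate along a direction in which one term is constant, removing the terms one at a time (see Buhmann & Pinkus, 1999). We instead average along such a direction, which keeps that term and flattens all the others together. Integrating a functional equation to gain regularity is an old technique (Aczél, 1966), and forcing constancy through ever larger averages is the idea of Nelson's (1961) proof of Liouville's theorem. We do not know of an earlier use of this combination for the present problem. Appendix A compares the proofs.

## 3 An Elementary Reconstruction Guarantee

We work with the kernel of Jacot et al. (2018). The network is fully connected, with $L\ge1$ hidden layers, Gaussian initialization, weight scale $\gamma>0$ and bias scale $\beta>0$. Its activation $\sigma$ is Lipschitz and not affine. For a Lipschitz function, this is the same as being non-polynomial. The infinite-width NTK is $k=\Theta^{L+1}$, defined by

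$$
\begin{aligned}
\Sigma^1(x,x')&=\Theta^1(x,x')=\tfrac{\gamma^2}{d}\,x\cdot x'+\beta^2,\\
\Sigma^{\ell+1}(x,x')&=\gamma^2\,\mathbb E\big[\sigma(g(x))\,\sigma(g(x'))\big]+\beta^2,\\
\Theta^{\ell+1}(x,x')&=\Sigma^{\ell+1}(x,x')+\gamma^2\,\Theta^\ell(x,x')\,\mathbb E\big[\sigma'(g(x))\,\sigma'(g(x'))\big],
\end{aligned}\tag{1}
$$

where $g$ is a centered Gaussian process with covariance $\Sigma^\ell$. The initial output $f_0$ is a centered Gaussian process with covariance $\Sigma^{L+1}$.

Let $X=(x_1,\dots,x_N)$ be distinct training inputs with labels $y\in\mathbb R^N$. In the linearized regime, gradient flow on the squared error moves the parameters by

$$
\Delta\theta=\sum_{i=1}^N\alpha_i\nabla_\theta f_0(x_i),\qquad \alpha=K^{-1}\big(y-f_0(X)\big),\tag{2}
$$

where $K$ is the NTK matrix of $X$ (Lee et al., 2019). The attacker chooses any number $M$ of points $\hat x_j$ with real weights $\hat\alpha_j$, and minimizes $\|\Delta\theta-\sum_j\hat\alpha_j\nabla_\theta f_0(\hat x_j)\|_2^2$.

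List the distinct points among all the $x_i$ and $\hat x_j$ as $z_1,\dots,z_n$, and give each its net weight

$$
c_r=\sum_{i:\,x_i=z_r}\alpha_i-\sum_{j:\,\hat x_j=z_r}\hat\alpha_j .
$$

At infinite width, inner products of gradients become values of $k$, so the loss is

$$
\mathcal L_{\mathrm{Reconstruction}}=\sum_{r,r'=1}^n c_r\,c_{r'}\,k(z_r,z_{r'}).\tag{3}
$$

This is the limiting loss $\|\mu_T-\mu_R\|^2_{\mathcal H_{NTK}}$ of Loo et al., written out. Eqs. 1–3 specify what the infinite-width limit means, and they are all that we import.

**Exact Recovery in the Limit.** The following statement contains Theorem 1 of Loo et al. (2024), which concerns points on the unit sphere.

**Theorem 1.** *Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct. Then $K$ is invertible, and the following hold.*

*(a) If $\mathcal L_{\mathrm{Reconstruction}}=0$, the reconstruction puts total weight $\alpha_i$ on each $x_i$ and total weight zero on every other point. In particular, it contains every $x_i$ with $\alpha_i\ne0$.*

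*(b) For every $y$, almost surely over the initialization, all the $\alpha_i$ are nonzero. On this event, every zero-loss reconstruction contains the entire training set.*

*Proof.* Call a family of vectors *non-parallel* if they are nonzero and none is a multiple of another.

**Step 1: one layer.** *If $u_1,\dots,u_n\in\mathbb R^m$ are non-parallel, the functions $w\mapsto\sigma(w\cdot u_i)$ are linearly independent.*

Suppose not. After relabeling,

$$
\sigma(w\cdot u_1)=\sum_{i>1}\lambda_i\,\sigma(w\cdot u_i)\qquad\text{for all }w\in\mathbb R^m.\tag{4}
$$

Choose $v\perp u_1$ such that $a_i:=v\cdot u_i\neq0$ for all $i>1$. This is possible because each $i$ excludes only a proper subspace of $u_1^\perp$. Substitute $w=s\,u_1/\|u_1\|^2+tv$ and write $p_i=u_1\cdot u_i/\|u_1\|^2$:

$$
\sigma(s)=\sum_{i>1}\lambda_i\,\sigma(p_is+a_it)\qquad\text{for all }s,t\in\mathbb R.\tag{5}
$$

Average over $t\in[0,T]$:

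$$
\sigma(s)=\frac1T\sum_{i>1}\frac{\lambda_i}{a_i}\int_{p_is}^{p_is+a_iT}\sigma(\tau)\,d\tau.\tag{6}
$$

By the fundamental theorem of calculus, the right side is differentiable in $s$. Hence so is $\sigma$, and

$$
\sigma'(s)=\frac1T\sum_{i>1}\frac{\lambda_ip_i}{a_i}\Big[\sigma(p_is+a_iT)-\sigma(p_is)\Big].\tag{7}
$$

Each bracket is Lipschitz in $s$ with constant at most $2|p_i|\operatorname{Lip}(\sigma)$. So $|\sigma'(s)-\sigma'(0)|\le C|s|/T$, with $C$ independent of $T$. Letting $T\to\infty$ shows that $\sigma'$ is constant. Thus $\sigma$ is affine, a contradiction.

**Step 2: all layers.** *On any distinct points $z_1,\dots,z_n$, the matrices $\Sigma^\ell$ and $\Theta^\ell$ are positive definite for all $\ell\ge2$.*

Suppose that $\Sigma^\ell$ is the Gram matrix of non-parallel vectors $u_i$, and that $\Theta^\ell$ is positive semidefinite. This holds for $\ell=1$, since the vectors $u_i=(\gamma z_i/\sqrt d,\ \beta)$ are distinct and share a nonzero last coordinate. In Eq. 1 we may then take $g(z_i)=w\cdot u_i$ with $w$ standard Gaussian. For every nonzero $c\in\mathbb R^n$,

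$$
c^\top\Theta^{\ell+1}c\ \ge\ c^\top\Sigma^{\ell+1}c\ \ge\ \gamma^2\,\mathbb E\Big[\Big(\sum_ic_i\,\sigma(w\cdot u_i)\Big)^2\Big]\ >\ 0.\tag{8}
$$

The first inequality drops $\gamma^2\,\mathbb E[q^\top\Theta^\ell q]\ge0$, where $q_i=c_i\,\sigma'(w\cdot u_i)$. The second drops $\beta^2(\sum_ic_i)^2$. The third holds because the sum is continuous in $w$ and, by Step 1, not identically zero. A positive definite matrix is the Gram matrix of linearly independent, hence non-parallel, vectors. So the supposition holds for $\ell+1$, and the claim follows by induction.

**Step 3: recovery.** By Step 2, $K$ is invertible, and Eq. 3 vanishes only when every net weight $c_r$ is zero. This is (a). Step 2 also shows that the Gaussian vector $f_0(X)$ has positive definite covariance. Its invertible affine image $\alpha$ therefore has a density, so each event $\alpha_i=0$ has probability zero. This is (b). $\square$

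Loo et al. omit $f_0$ in their proof and use $\alpha=K^{-1}y$. Appendix B covers that convention, along with early stopping and multiple classes.

## 4 Reconstruction for Non-Lipschitz Activations

Apart from making the expectations in Eq. 1 well defined, the Lipschitz condition entered only after Eq. 7. The identity itself needs only continuity.

**Theorem 2.** *Theorem 1 holds for every continuous, almost everywhere differentiable, non-polynomial $\sigma$ for which the expectations in Eq. 1 are finite.*

*Proof.* Only the end of Step 1 changes. Eq. 7 with $T=1$ shows that $\sigma\in C^r$ implies $\sigma\in C^{r+1}$, so $\sigma$ is smooth. For each $j>1$, choose $v_j$ with $v_j\cdot u_j=0$ and $v_j\cdot u_1=1$. Differentiate Eq. 4 once along each of $v_2,\dots,v_n$. Every term on the right vanishes, leaving $\sigma^{(n-1)}\equiv0$. So $\sigma$ is a polynomial, a contradiction. $\square$

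In this generality, Step 2 is Theorem 1 of Carvalho et al. (2024). The final differentiation is the classical argument, a version of which they give as a warm-up for smooth activations. Eq. 7 shows that the smooth case is the only one that can occur.

## 5 Is the Bias Necessary?

The bias served only to make the first vectors $u_i$ non-parallel. If $\beta=0$, the proof applies unchanged whenever $z_1,\dots,z_n$ are themselves non-parallel. On the sphere, this excludes only antipodal pairs.

**One bias-free ReLU layer can hide a datapoint.** The degeneracy caused by antipodal pairs is known (Li, 2020), and it defeats recovery. For $L=1$ and $\beta=0$, the ReLU kernel is a positive multiple of $\mathbb E_w[\phi(x)\cdot\phi(x')]$, where $\phi(x)=(\sigma(w\cdot x),\ \sigma'(w\cdot x)\,x)$. For almost every $w$ we have $\phi(x)-\phi(-x)=(w\cdot x,\ x)$, which is linear in $x$. If $d\ge2$, write a unit vector as $x=\sum_j\lambda_je_j$ with unit vectors $e_j\neq\pm x$. Then

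$$
\phi(x)=\phi(-x)+\sum_j\lambda_j\big(\phi(e_j)-\phi(-e_j)\big).
$$

A network trained on $x$ alone thus has a zero-loss reconstruction on the sphere that misses $x$.

**Two bias-free ReLU layers cannot.** For distinct unit vectors $z_i$, the continuous functions $w\mapsto\sigma(w\cdot z_i)$ are nonzero on different open half-spaces. They are therefore non-parallel in Gaussian $L^2$. Their Gram matrix is a positive multiple of $\Sigma^2$, and $\Theta^2$ is positive semidefinite by the weak inequalities in Eq. 8. The induction can then start at $\ell=2$. So for ReLU networks with $L\ge2$ and all points on the sphere, Theorem 1 holds even with $\beta=0$.

## 6 Discussion, Limitations, and Conclusion

We showed that exact reconstruction at infinite width follows from one observation: a linear relation among non-parallel neurons expresses the activation through arbitrarily long averages of itself, and a Lipschitz function with this property is affine.

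Like the original theorem, ours describes the exact zeros of the limiting loss. It does not show that an optimizer finds them, and it gives no rate at finite width. We also do not prove universality of the NTK, a stronger property that the theorem does not need. A natural next question is whether keeping $T$ finite gives useful bounds when the loss is small but nonzero.

## Reproducibility Statement

This work contains no experiments. The complete proof of the main result is in Section 3 and does not depend on the appendices.

## Appendix

### A Comparison to Earlier Proofs

Steps 2 and 3 are routine, so the proofs differ mainly in what they use in place of Step 1.

| Proof | What the central step uses |
|---|---|
| Loo et al. (2024) | Universality of the NTK and injectivity of the embedding of signed measures, both cited |
| Jacot et al. (2018) | Completeness of the Hermite polynomials, their Gaussian correlation formula, and a classification of strictly positive definite kernels on spheres |
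| Nguyen et al. (2021), for ReLU | The same Hermite theory, with diagonal dominance of entrywise powers in place of the classification |
| Carvalho et al. (2024) | $n-1$ rounds of finite differences, and a proof that continuous functions with vanishing higher differences are polynomials |
| Constantinescu & Popescu (2023), in the tradition of Leshno et al. (1993) | Mollification, a limit argument showing that some mollification is not a low-degree polynomial, derivatives up to order $n-1$, and a Vandermonde system |
| **This work** | **One average, one derivative, and the limit $T\to\infty$** |

The mollification argument is the simplest complete earlier proof we know that covers all the activations in Theorem 1. It can be compressed using distribution theory, which moves the smoothing into that theory. Step 1 needs no approximation of $\sigma$, no higher derivative, no linear system and no induction on the number of points.

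Short proofs do exist for narrower classes of activations. One can locate a kink of the ReLU (Du et al., 2019a), or repeatedly differentiate an activation that is already smooth (Du et al., 2019b; Lyu, 2026). Neither argument alone gives Theorem 1.

### B Label Conventions, Early Stopping, and Multiple Classes

The proof of Theorem 1(a) never uses the formula for $\alpha$, so that part holds for arbitrary dual parameters.

**Zero initial output.** If $\alpha=K^{-1}y$, then $\alpha_i=0$ confines $y$ to a hyperplane, because no row of $K^{-1}$ is zero. Full recovery therefore holds for Lebesgue-almost every $y$, which is the label condition of Loo et al. The requirement $\alpha_i\neq0$ cannot be dropped: a point with $\alpha_i=0$ can be left out of a reconstruction without changing the loss.

**Early stopping.** At time $t>0$ and learning rate $\eta>0$, the dual parameters are

$$
\alpha(t)=K^{-1}\big(I-e^{-\eta Kt}\big)\big(y-f_0(X)\big)
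$$

(Lee et al., 2019). Since $K$ is positive definite, $K^{-1}(I-e^{-\eta Kt})$ is invertible. Both parts of Theorem 1 therefore hold at each fixed $t>0$.

**Multiple classes.** With several outputs, the limiting kernel is $k$ times the identity matrix (Jacot et al., 2018). The loss is then a sum of nonnegative copies of Eq. 3, one for each class. If the sum vanishes, so does each copy, and Theorem 1 applies class by class.

**Other scalings.** Step 2 needs only a positive bias variance in the first layer, and that $\Sigma^{\ell+1}$ and $\Theta^{\ell+1}$ each dominate a positive multiple of the matrix $\mathbb E[\sigma(g(z_i))\,\sigma(g(z_j))]$. The positive constants in Eq. 1 may therefore vary between layers and between the two recursions, as the latter do in Carvalho et al. (2024).
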